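# Bootstrapping tail statistics at the optimal threshold: a universal full-sample bootstrap, and automatic confidence intervals for high quantiles of heavy-tailed distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

High quantiles are estimated most accurately at a threshold that balances bias against variance, and this threshold must be chosen from the data. The validity results for Efron's full-sample bootstrap in the tail exclude both features. We construct a full-sample bootstrap that simulates from a fitted second-order tail. The observations are independent and identically distributed, with a heavy tail and second-order parameter $\rho<0$. The roots may be arbitrary measurable functions of $o(n)$ upper order statistics, the tail index and a high quantile, provided that they are invariant under scale and power transformations.

First, for smooth tails of Hall–Welsh type, the bootstrap is consistent in total variation, simultaneously for all such roots that use at most a constant multiple of the optimal number of order statistics. No method can enlarge this range. Second, without smoothness, it is weakly consistent for every such root that has a limit law under all distributions with the given $\rho$. Third, on the class of all smooth tails with the given $\rho$, and for roots localized to the optimal range, it is consistent whenever any estimator of the sampling distribution is. The first result uses a growing value of one tuning integer, and the third a fixed value. We also obtain an automatic, asymptotically exact confidence interval for a quantile with exceedance probability $O(1/n)$, with no undersmoothing. Consistency and coverage are pointwise in the distribution.

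**Keywords:** Full-sample bootstrap; High quantile; Hill estimator; Second-order regular variation; Threshold selection; Total variation

## 1 Introduction

An insurer who needs the size of a claim rarer than any on record fits a tail to the $k$ largest claims and extrapolates. Assessing the uncertainty of the answer raises three questions. (1) What is the sampling distribution when $k$ minimizes the mean squared error, so that the bias is as large as the standard error? (2) What is it when $k$ was chosen from the same data? (3) What is it when the statistic depends strongly on a few of the largest claims? Ideally, one bootstrap would answer all three without a separate theorem for each statistic.

The standard theory is set out in de Haan and Ferreira (2006). The usual intervals for high quantiles, including the data tilting interval of Peng and Qi (2006), take $k$ to be nonrandom and small enough for the bias to vanish. Drees and Kaufmann (1998) and Danielsson *et al.* (2001) estimate the optimal $k$ consistently under the expansion of Hall and Welsh (1985). Ferreira and de Vries (2004) study intervals that allow for the bias at that value. Belzile and Davison (2026) review more than forty threshold selection procedures and note that the resulting uncertainty is often ignored. It can be hard to quantify: for a popular minimum distance rule, Drees *et al.* (2020) find a non-normal limit even for Pareto data.

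Efron's bootstrap is inconsistent for the maximum (Angus 1993), and it does not reproduce the bias of the Hill estimator (Hall 1990). Litvinova and Silvapulle (2018) nevertheless obtained a bootstrap expansion of the tail quantile process. They deduced consistency for the Hill and high-quantile estimators when $k$ is nonrandom and the bias is negligible. Litvinova and Silvapulle (2020) and de Haan and Zhou (2024) treat further estimators in that regime. This leaves open how much a full-sample bootstrap can achieve in the tail if we are free to choose the distribution from which to resample.

We address this question for heavy tails with $\rho<0$ and for roots invariant under scale and power transformations. Theorem 2 gives consistency in total variation up to the optimal order of $k$, for smooth Hall–Welsh tails. Theorem 3 shows that a limit theorem which holds throughout the second-order class is automatically a bootstrap limit theorem. Theorem 4 characterizes the localized roots whose distributions can be estimated at all on the smooth second-order class, and shows that one bootstrap estimates all of them. Theorem 5 gives the corresponding impossibility results. In particular, the second-order condition alone does not permit consistent estimation of the optimal $k$.

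Theorems 3 and 4 rest on one observation. Samples of very different sizes explore disjoint parts of the tail. A sequence of fitted tails can therefore be joined, along a subsequence, into a single distribution that satisfies the second-order condition. Statements about fixed distributions then apply to the bootstrap.

The closest general results are those of Politis and Romano (1994) and Putter and van Zwet (1996). The former show that subsampling needs little more than a limit law at the true distribution. Theorem 3 assumes a limit law on the whole class, but retains the full sample size. The latter show that a substitution estimator based on a root-$n$ consistent fit in Hellinger distance works whenever any estimator does, outside a set of the first category. Theorem 4 has no exceptional set and needs no such fit.

Several ingredients have earlier sources. Total variation approximations to upper order statistics are developed in Reiss (1989) and Falk and Marohn (1993), and local perturbations of the tail are used for lower bounds in Drees (2001). Zelterman (1993) proposed a semiparametric bootstrap for extremes. Second-order tails were fitted by Feuerverger and Hall (1999) and Beirlant *et al.* (1999). Coverage that is uniform over a class is a different problem, for which see Carpentier and Kim (2014).

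## 2 Notation and preliminaries

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of $n$ independent observations from $F$. Put $U(t)=F^{\leftarrow}(1-1/t)$ and $x_p=U(1/p)$. We fix a sequence $p_n>0$ with $np_n=O(1)$. It may tend to zero arbitrarily fast.

The second-order condition with $\gamma>0$ and $\rho<0$ is
$$\{U(tx)/U(t)-x^\gamma\}/A(t)\to x^\gamma(x^\rho-1)/\rho\quad(t\to\infty,\ x>0),\tag{1}$$
where $A(t)\to0$ has constant sign. Write $\beta=-\rho$. By Theorem B.2.2 in de Haan and Ferreira (2006), (1) is equivalent to
$$\log U(t)=\log C+\gamma\{\log t+b(t)\}\quad\text{for large }t,\tag{2}$$
where $C>0$, the function $b=b_F$ eventually has a constant sign $s\in\{-1,1\}$, and $|b|$ is regularly varying with index $-\beta$. Here $A\sim-\gamma\beta b$.

**Condition B.**

(B.1) The representation (2) holds.

(B.2) The function $b$ is locally absolutely continuous for large $t$, and $tb'(t)/b(t)\to-\beta$.

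(B.3) $t^\beta b(t)$ has a finite nonzero limit.

Let $\mathcal G_\beta\supset\mathcal F_\beta\supset\mathcal H_\beta$ be the classes defined by (B.1), by (B.1)–(B.2), and by (B.1)–(B.3), respectively. Thus $\mathcal H_\beta$ is a smooth Hall–Welsh class. Each Student, Fréchet and Burr distribution belongs to some $\mathcal H_\beta$.

The *critical size* $\nu_n=\nu_n(F)$ is defined, up to asymptotic equivalence, by
$$\nu_n^{1/2}|b(n/\nu_n)|\to1.$$
It satisfies $\nu_n=n^{2\beta/(1+2\beta)+o(1)}$. Let $\hat\gamma_k=k^{-1}\sum_{j=0}^{k-1}\log(X_{n-j,n}/X_{n-k,n})$ be the Hill estimator. The following is Theorem 3.2.5 in de Haan and Ferreira (2006), in our notation.

**Theorem 1.** *Suppose that $F\in\mathcal G_\beta$, $k\to\infty$, $k/n\to0$, and $k^{1/2}b(n/k)\to c\in\mathbb R$. Then $k^{1/2}(\hat\gamma_k/\gamma-1)$ converges in distribution to $N(-c\beta/(1+\beta),1)$.*

Hence the asymptotically optimal $k$ is a constant multiple of $\nu_n$. The undersmoothing condition $k^{1/2}A(n/k)\to0$ says that $k=o(\nu_n)$.

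With the convention $\log x=-\infty$ for $x\le0$, define
$$Y_j=\gamma^{-1}\log(X_{n-j,n}/x_{p_n})\quad(0\le j<n).$$
A *tail root* is a sequence $R_n=r_n(Y_0,\dots,Y_{m_n})$, where $1\le m_n=o(n)$ and the $r_n$ are measurable maps into a Polish space. Neither $m_n$ nor $r_n$ depends on $F$. We write $L_n(F)$ for the law of $R_n$.

Tail roots are exactly the functions of the upper order statistics, $\gamma$ and $x_{p_n}$ that are invariant under $x\mapsto ax^\lambda$ $(a,\lambda>0)$. Examples are $k^{1/2}(\hat\gamma_k/\gamma-1)$, $\log(X_{n,n}/x_{p_n})/\hat\gamma_k$, and the studentized quantile estimator in Section 5. In each, $k$ may be chosen by an invariant rule based on $o(n)$ upper order statistics.

A tail root is *localized on* $\mathcal F_\beta$ if there are variables $R_{n,j}=r_{n,j}(Y_0,\dots,Y_j)$, with $r_{n,j}$ not depending on $F$, such that
$$\lim_{M\to\infty}\limsup_{n\to\infty}\max_{M\nu_n(F)\le j<n}P_F(R_n\ne R_{n,j})=0\quad(F\in\mathcal F_\beta).\tag{3}$$
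For example, let $\hat k$ be the smallest minimizer over $k\le m_n$ of a criterion computed from $Y_0,\dots,Y_k$, or the first such $k$ at which a test rejects. If $\hat k=O_P(\nu_n)$ throughout $\mathcal F_\beta$, then every function of $(\hat k,Y_0,\dots,Y_{\hat k})$ is localized. To obtain $R_{n,j}$, restrict the search to $k\le j$.

Finally, $\|\cdot\|$ denotes total variation distance, taken as a supremum over events.

## 3 Consistency of the full-sample bootstrap

For $s=\pm1$ and $\theta>0$, let $F_{s,\theta}$ be the distribution with
$$U(t)=t\exp\{s\max(t,2)^{-\theta}\}.$$
This function is increasing because $\theta2^{-\theta}<1$. Put $\ell_n=\lfloor n/\log n\rfloor$, $g(\theta)=(2^\theta-1)^2/\log2$, and
$$D_j=\log(X_{n-j,n}/X_{n-2j,n}),\qquad T_j=\log(D_j/D_{2j}).$$
The statistic $T_j$ measures curvature in the Pareto quantile plot. Let $h$ be either a fixed integer, at least 2, or $\lceil\log n\rceil$. The bootstrap has three steps.

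1. Compute $J=\max\{j\le\ell_n:j^{1/2}|T_j|\le1\}$, $K=hJ$, and $\tilde\beta=\log J/\{2\log(n/J)\}$.
2. Let $\hat s$ be the sign of $T_{\ell_n}$, and define $\hat\beta$ by $(n/K)^{-\hat\beta}=|T_K|/g(\tilde\beta)$.
3. Draw $n$ independent observations from $F_{\hat s,\hat\beta}$. Form $Y_j^*$ using the tail index and the quantile of that distribution. Evaluate the root, repeating any threshold selection.

An undefined $T_j$ is read as $+\infty$, and $J=1$ if the set in step 1 is empty. If step 2 does not give a sign and a finite $\hat\beta>0$, put $\hat s=\hat\beta=1$. The bootstrap estimator of $L_n(F)$ is $L_n^*=L_n(F_{\hat s,\hat\beta})$.

Step 1 is in the spirit of Drees and Kaufmann (1998), and $\tilde\beta$ has the form used by Danielsson *et al.* (2001). The procedure does not use $\beta$. By invariance, it needs no estimate of $\gamma$ or $C$.

Let $\delta_n(k)$ be the total variation distance between the bootstrap law of $(Y_0^*,\dots,Y_k^*)$ and the law of $(Y_0,\dots,Y_k)$. It bounds the bootstrap error for all roots based on these variables at once.

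**Theorem 2.**

*(a) Suppose that $F\in\mathcal H_\beta$ and $h=\lceil\log n\rceil$. Then $\delta_n(k_n)=o_P(1)$ for every sequence $k_n=O(\nu_n)$. Further, $\|L_n^*-L_n(F)\|=o_P(1)$ for every tail root that is localized on $\mathcal F_\beta$.*

*(b) Suppose that $F\in\mathcal F_\beta$ and $h$ is fixed. Then $\delta_n(k_n)=o_P(1)$ for every sequence $k_n=o(\nu_n)$.*

*(c) For every $M>0$,*
$$\lim_{h\to\infty}\ \sup_{F\in\mathcal F_\beta}\ \limsup_{n\to\infty}E_F\,\delta_n(\lfloor M\nu_n(F)\rfloor)=0.$$

Part (a) answers the three questions in the Introduction on $\mathcal H_\beta$. The root need not be continuous or have a limit law. The next result instead assumes a limit law. It needs neither smoothness nor localization.

**Theorem 3.** *Let $\mathcal C$ be $\mathcal G_\beta$ or $\mathcal F_\beta$. Suppose that a tail root converges in distribution under every $F\in\mathcal C$. Then the limit law depends on $F\in\mathcal C$ only through the sign $s$. For either choice of $h$ and every $F\in\mathcal C$, the bootstrap law $L_n^*$ converges weakly to this limit, in probability.*

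Now let $d$ be the Prokhorov distance, the total variation distance, or, for a real root, the Kolmogorov distance. An *estimator* is any measurable assignment of a law $\hat L_n$ to the whole sample. It may depend on $\beta$ and be designed for the particular root. It is *consistent at* $F$ if $d\{\hat L_n,L_n(F)\}\to0$ in $P_F$-probability.

**Theorem 4.** *Suppose that a tail root is localized on $\mathcal F_\beta$, and fix $h\ge2$. Then the following are equivalent.*

*(i) Some estimator is consistent at every $F\in\mathcal F_\beta$.*

*(ii) $d\{L_n(F),L_n(F')\}\to0$ whenever $F,F'\in\mathcal F_\beta$ and $b_{F'}(t)/b_F(t)$ has a finite positive limit.*

*(iii) The bootstrap estimator $L_n^*$ is consistent at every $F\in\mathcal F_\beta$.*

This is the sense in which the bootstrap is universal. If it fails for a localized root somewhere in $\mathcal F_\beta$, then subsampling, analytic approximation and every other method also fail somewhere in $\mathcal F_\beta$.

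## 4 Limits to consistent estimation

The first two parts of the next result show that neither $k_n=O(\nu_n)$ nor (B.3) can be removed from Theorem 2(a), whatever method is used.

**Theorem 5.** *Let $\bar\nu_n=n^{2\beta/(1+2\beta)}$. In (a) and (b), the root is $k_n^{1/2}(\hat\gamma_{k_n}/\gamma-1)$ and $d$ is the Kolmogorov distance.*

*(a) If $k_n=o(n)$ and $k_n/\bar\nu_n\to\infty$, then no estimator is consistent at every $F\in\mathcal H_\beta$.*

*(b) If $k_n=\lfloor\bar\nu_n\rfloor$, then no estimator is consistent at every $F\in\mathcal F_\beta$ for which $k_n/\nu_n(F)$ is bounded away from zero and infinity.*

*(c) Suppose that a statistic $\hat k$ satisfies $\hat k/\nu_n(F)\to1$ in probability for every $F\in\mathcal H_\beta$. Then there is a $G\in\mathcal F_\beta$ such that $\hat k/\nu_n(G)\to\infty$ in $P_G$-probability along a subsequence.*

By (c), any rule that finds the optimal threshold throughout the Hall–Welsh class misses it by an unbounded factor for some smooth tail with the same $\rho$.

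## 5 Application to confidence intervals for high quantiles

For $k\ge1$, put
$$\hat x(k)=X_{n-k,n}\{k/(np_n)\}^{\hat\gamma_k},\qquad \hat\sigma(k)=\hat\gamma_kk^{-1/2}\big[1+\log^2\{k/(np_n)\}\big]^{1/2}.$$
Let $\hat k\le m_n=o(n)$ be computed from the $m_n+1$ largest observations by a rule invariant under $x\mapsto ax^\lambda$. Write $\hat x=\hat x(\hat k)$ and $\hat\sigma=\hat\sigma(\hat k)$. Then $R_n=\log(\hat x/x_{p_n})/\hat\sigma$, set to zero when undefined, is a tail root. With $q_u^*$ the $u$-quantile of $L_n^*$, define
$$I(\alpha)=\big[\hat x\exp(-q^*_{1-\alpha/2}\hat\sigma),\ \hat x\exp(-q^*_{\alpha/2}\hat\sigma)\big]\quad(0<\alpha<1).$$

**Proposition 1.** *We have $P\{x_{p_n}\in I(\alpha)\}\to1-\alpha$ in each of the following cases.*

*(a) $F\in\mathcal H_\beta$, $h=\lceil\log n\rceil$, and either $m_n=O(\nu_n)$ or $R_n$ is localized on $\mathcal F_\beta$.*

*(b) $F$ satisfies (1) for some $\gamma>0$ and $\rho<0$, $\hat k=J$, and $h=2$. In this case the length of $I(\alpha)$ on the logarithmic scale is $O_P[\nu_n^{-1/2}\log\{\nu_n/(np_n)\}]$.*

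The interval in (b) leaves nothing for the user to choose. Its length has the order of the estimation error at the optimal threshold. Compared with Proposition 1 of Litvinova and Silvapulle (2018), it needs neither undersmoothing nor the extrapolation restriction $\log\{k/(np_n)\}=o(k^{1/2})$.

Our results do not cover $\rho=0$ or $\gamma\le0$. The estimator $\hat\beta$ was chosen to work under weak assumptions and in general converges slowly. We make no claim about finite-sample performance.

## 6 Supplementary Materials

All proofs are given in the Supplementary Materials, which follow the references.

---

# Supplementary Materials

## 1 Some known results on order statistics

By Rényi's representation we may take
$$X_{n-j,n}=U(e^{S_j}),\qquad S_j=\sum_{i=j+1}^nE_i/i,$$
where the $E_i$ are independent standard exponential variables. The vector $(S_i-S_j)_{0\le i<j}$ depends only on $E_1,\dots,E_j$. It is distributed as an ordered standard exponential sample of size $j$, and its sum is $E_1+\dots+E_j$.

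Put $\epsilon_j=S_j-\log(n/j)$ for $j\ge1$. Since $|E\epsilon_j|\le1/j$ and $\operatorname{var}\epsilon_j\le1/j$, Doob's inequality gives
$$E\max_{i\ge j}\epsilon_i^2\le9/j.\tag{A.1}$$
By the invariance principle for independent summands,
$$\nu_n^{1/2}\epsilon_{\lceil\nu_nt\rceil}\Rightarrow B(t)=\int_t^\infty u^{-1}\,dW(u),\tag{A.2}$$
uniformly on compact subsets of $(0,\infty)$, where $W$ is a Brownian motion.

Whenever $e^{S_j}$ and $1/p_n$ lie in the range where (2) holds,
$$Y_j=\log p_n+S_j+b(e^{S_j})-b(1/p_n).\tag{A.3}$$
Given a tail root and $F$, define
$$I_n=\big[\{n/\max(m_n,\nu_n)\}^{1/2},\ n^2+1/p_n\big].$$
Its left endpoint tends to infinity. It contains $1/p_n$ and $n/\nu_n$ for large $n$, and it contains $e^{S_0},\dots,e^{S_{m_n}}$ with probability tending to one. Using the same $S_j$ for two distributions, we obtain from (A.3) that
$$b_{F_n}=b_{G_n}\text{ on }I_n\quad\text{implies}\quad\|L_n(F_n)-L_n(G_n)\|\to0.\tag{A.4}$$

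## 2 Some results on regular variation

Under (B.1), for every $\delta>0$ and as $t\to\infty$,
$$\sup_{x\ge\delta}|b(tx)/b(t)-x^{-\beta}|\to0,\qquad \log|b(t)|/\log t\to-\beta;\tag{A.5}$$
see Theorem 1.5.2 and Proposition 1.3.6 in Bingham *et al.* (1987). Their Theorem 1.5.12, on asymptotic inverses, applied to $t/b(t)^2$, gives the existence of $\nu_n$.

Let $k_n=o(n)$. Taking $t=n/j$ and $x=j/\nu_n$ in (A.5) shows that, for large $n$,
$$|b(n/j)|\ge\tfrac12\nu_n^{-1/2}\quad(\nu_n\le j\le k_n).\tag{A.6}$$
By (A.5) and (A.6), along any subsequence and for any $x\in[0,\infty]$,
$$k_n/\nu_n\to x\quad\text{if and only if}\quad k_n^{1/2}|b(n/k_n)|\to x^{\beta+1/2}.\tag{A.7}$$

## 3 Preliminary lemmas

Write $c_n(\theta)=(n/\nu_n)^{-\theta}/|b(n/\nu_n)|$ and $\hat c_n=c_n(\hat\beta)$. Thus $\hat c_n$ compares the fitted and the true second-order terms at the critical size.

**Lemma A.1.** *Suppose that $F\in\mathcal G_\beta$.*

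*(a) $J/\nu_n\Rightarrow\tau$, where $\tau$ takes values in $(0,\infty)$ and its law depends only on $\beta$.*

*(b) For either choice of $h$, $P(\hat s=s)\to1$ and $\hat\beta\to\beta$ in probability.*

*(c) For fixed $h$, $\log\hat c_n=O_P(1)$. For every $\eta>0$,*
$$\lim_{h\to\infty}\sup_{F\in\mathcal G_\beta}\limsup_{n\to\infty}P_F(|\hat c_n-1|>\eta)=0.$$

*(d) If (B.3) holds and $h=\lceil\log n\rceil$, then $\hat c_n\to1$ in probability.*

*Proof.* Let $\Delta_j=S_j-S_{2j}=\log2+\epsilon_j-\epsilon_{2j}$. By (2), (A.1) and (A.5), uniformly for $\log n\le j\le2\ell_n$,
$$D_j/\gamma=\Delta_j-b(n/j)\{2^\beta-1+o_P(1)\},\qquad\Delta_j=\log2+o_P(1).$$
Take logarithms and use $b\{n/(2j)\}\sim2^\beta b(n/j)$. Uniformly for $\log n\le j\le\ell_n$,
$$T_j=\log(\Delta_j/\Delta_{2j})+b(n/j)\{g(\beta)+o_P(1)\}.\tag{A.8}$$
With probability tending to one, all these $\Delta_j$ exceed $1/2$, and then
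$$|\log(\Delta_j/\Delta_{2j})|\le8\max_{i\ge j}|\epsilon_i|.\tag{A.9}$$

*Proof of (a).* Let $L\ge1$. Outside an event of vanishing probability, (A.6), (A.8) and (A.9) show that $J\ge L\nu_n$ implies
$$(L\nu_n)^{-1/2}\ge|T_J|\ge\tfrac14g(\beta)\nu_n^{-1/2}-8\max_{i\ge L\nu_n}|\epsilon_i|.$$
By (A.1), with $C_\beta$ denoting constants that depend only on $\beta$,
$$\limsup_nP(J\ge L\nu_n)\le C_\beta/L.\tag{A.10}$$
By (A.2), (A.5) and (A.8), the process $sj^{1/2}T_j$, with $j=\lceil\nu_nt\rceil$, converges weakly on compact subsets of $(0,\infty)$ to
$$\xi(t)=t^{1/2}\{B(t)-2B(2t)+B(4t)\}/\log2+g(\beta)t^{\beta+1/2}.$$
Here we used that $B$ and $-B$ have the same law.

Fix $0<x<L$ and put $Z=B(x)-B(4L)$. For $t\in[x,L]$, the covariance of $Z$ with $B(t)-2B(2t)+B(4t)$ is $1/(4t)>0$. Given the component of $\xi$ independent of $Z$, the minimum and the maximum of $\xi$ on $[x,L]$ are therefore strictly increasing in $Z$. Neither has an atom, and so $P(\min_{[x,L]}|\xi|=1)=0$. Together with (A.10), this gives
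$$P(J<x\nu_n)\to\Psi(x):=\lim_{L\to\infty}P\big(\min_{[x,L]}|\xi|>1\big).$$
By (A.10), $\Psi(x)\to1$ as $x\to\infty$. The variables $\xi(4^{-i})$, $i\ge0$, are independent and normal, with bounded means and a common positive variance. Hence $\Psi(x)\to0$ as $x\downarrow0$. This proves (a).

*Proof of (b)–(d).* Since $\ell_n/\nu_n\to\infty$, (A.1), (A.6), (A.8) and (A.9) give $T_{\ell_n}/b(n/\ell_n)\to g(\beta)$ in probability. Thus $P(\hat s=s)\to1$. By (a), $\tilde\beta\to\beta$ in probability and $P(K\le\ell_n)\to1$. Put
$$Q_n=|T_K|/\{g(\tilde\beta)|b(n/K)|\}.$$
If $h\ge L$ and $L^{-1}\le J/\nu_n\le L$, then $K\ge\nu_n$, and
$$|T_K/b(n/K)-g(\beta)|\le o_P(1)+16\nu_n^{1/2}\max_{i\ge h\nu_n/L}|\epsilon_i|.$$
For fixed $h\ge L$, (A.1) therefore yields
$$\limsup_nP(|Q_n-1|>\eta)\le P\{\tau\notin(L^{-1},L)\}+C_\beta L/(h\eta^2).\tag{A.11}$$
For $h=\lceil\log n\rceil$ the last term is absent, and so $Q_n\to1$ in probability.

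For any fixed $h\ge2$ we have $K>J$, so that $K^{1/2}|T_K|>1$ when $K\le\ell_n$. Also $K^{1/2}|T_K|=O_P(1)$ and $K^{1/2}|b(n/K)|\Rightarrow(h\tau)^{\beta+1/2}$. Hence $\log Q_n=O_P(1)$ for both choices of $h$.

By construction, $(n/K)^{-\hat\beta}=Q_n|b(n/K)|$. It follows from (A.5) that $\hat\beta\to\beta$ in probability. Under (B.3) it follows that $\hat\beta-\beta=O_P(1/\log n)$. In the settings of both (c) and (d),
$$\hat c_n=Q_n(K/\nu_n)^{-\hat\beta}\,\frac{b(n/K)}{b(n/\nu_n)}=Q_n(K/\nu_n)^{\beta-\hat\beta}\{1+o_P(1)\}=Q_n\{1+o_P(1)\}.$$
For (d), the last step uses $\log(K/\nu_n)=O_P(\log\log n)$. The uniform statement in (c) follows from (A.11) with $L=h^{1/2}$. ∎

In the next three lemmas, fix a reference distribution $F$ with sign $s$ and critical size $\nu_n$. Let $\mathcal C$ be $\mathcal G_\beta$ or $\mathcal F_\beta$. A sequence $(F_n)_{n\in N}$, with $N$ infinite, is *admissible for* $\mathcal C$ if it has one of two forms:

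- $F_n$ is one fixed member of $\mathcal C$ with sign $s$;
- $F_n=F_{s,\theta_n}$ with $\theta_n\to\beta$.

It has *profile* $c\in(0,\infty)$ if $\nu_n^{1/2}|b_{F_n}(n/\nu_n)|\to c$ along $N$. Thus $F$ has profile 1, and $F_{s,\theta_n}$ has profile $c$ when $c_n(\theta_n)\to c$.

**Lemma A.2.** *Suppose that two sequences with the same index set are admissible for $\mathcal F_\beta$ and have profiles $c$ and $c'$. For every $M>0$, the total variation distance between the corresponding laws of $(Y_0,\dots,Y_{\lfloor M\nu_n\rfloor})$ is at most*
$$(1+\beta)(2M)^{\beta+1/2}|c-c'|+o(1).$$

*Proof.* Write $b_n=b_{F_n}$ for the first sequence, and put $t=n/(\nu_nv)$. By (A.5) and (B.2), or directly for $F_{s,\theta_n}$, uniformly for $0<v\le3M$,
$$\nu_n^{1/2}b_n(t)\to scv^\beta,\qquad\nu_n^{1/2}tb_n'(t)\to-\beta scv^\beta.$$
Since $np_n/\nu_n\to0$, we also have $\nu_n^{1/2}b_n(1/p_n)\to0$.

A single observation is $X=U(t)$, with $v$ uniform on $(0,n/\nu_n)$. Put $Z=(np_n/\nu_n)(X/x_{p_n})^{-1/\gamma}$, with $Z=\infty$ if $X\le0$. This is a nondecreasing function of $v$. For $v\le3M$,
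$$Z=v\exp\{b_n(1/p_n)-b_n(t)\},$$
$$\frac{dZ}{dv}=\frac Zv\{1+tb_n'(t)\}=1-\nu_n^{-1/2}\{sc(1+\beta)v^\beta+o(1)\}.$$
Consequently, uniformly on $(0,2M)$, the density of $Z$ is
$$(\nu_n/n)\big[1+\nu_n^{-1/2}\{sc(1+\beta)z^\beta+o(1)\}\big].$$
The same holds for the second sequence, with $c'$ in place of $c$.

Let $H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$ for the two laws of $\min(Z,2M)$. Their atoms at $2M$ tend to one and differ by $O(\nu_n^{1/2}/n)$, so they contribute $o(1/n)$ to $H^2$. Therefore
$$nH^2\le(1+\beta)^2(2M)^{2\beta+1}(c-c')^2+o(1).$$
The total variation distance between the $n$-fold products is at most $(nH^2)^{1/2}$.

Under either sequence, the number of observations with $Z<2M$ is binomial with mean $2M\nu_n\{1+o(1)\}$. With probability tending to one it exceeds $M\nu_n+1$. On that event, $(Y_0,\dots,Y_{\lfloor M\nu_n\rfloor})$ is the same function of the censored sample under both sequences. ∎

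The next lemma joins different tails into one distribution.

**Lemma A.3.** *Let $(F_n)_{n\in N}$ and $(F_n')_{n\in N'}$ be admissible for $\mathcal C$. Then there is a $G\in\mathcal C$, with sign $s$, such that $b_G=b_{F_n}$ on $I_n$ for infinitely many $n\in N$, and $b_G=b_{F_n'}$ on $I_n$ for infinitely many $n\in N'$.*

*Proof.* Write $\log I_n=[y_n,z_n]$. For either sequence, with $b_n$ its second-order function, put $f_n(y)=\log|b_n(e^y)|+\beta y$. Then
$$f_n(y_n)/y_n\to0,\qquad\sup_{y\ge y_n,\ 0\le v\le1}|f_n(y+v)-f_n(y)|\to0.\tag{A.12}$$
For a fixed distribution this is (A.5). For $F_{s,\theta_n}$ it holds because $f_n(y)=(\beta-\theta_n)y$. If $\mathcal C=\mathcal F_\beta$, then also $\sup_{y\ge y_n}|df_n/dy|\to0$.

Choose large $n_1<n_2<\cdots$ alternately from $N$ and $N'$, and use the corresponding sequence at each step. By the first limit in (A.12), we can take $n_{i+1}$ so large that $y_{n_{i+1}}>z_{n_i}+1$ and the segment joining
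$$\big(z_{n_i},f_{n_i}(z_{n_i})\big)\quad\text{to}\quad\big(y_{n_{i+1}},f_{n_{i+1}}(y_{n_{i+1}})\big)$$
has absolute slope at most $1/i$. Let $f$ equal $f_{n_i}$ on $[y_{n_i},z_{n_i}]$ and follow these segments in between.

By (A.12), $f(y+v)-f(y)\to0$ as $y\to\infty$, uniformly for $0\le v\le1$. Hence $b_G(t)=st^{-\beta}\exp\{f(\log t)\}$ has a regularly varying absolute value, with index $-\beta$. If $\mathcal C=\mathcal F_\beta$, then $f$ is locally absolutely continuous and $df/dy\to0$, which gives (B.2).

The function $\log t+b_G(t)$ is nondecreasing on each $I_{n_i}$, since there it comes from a quantile function. It is increasing on all sufficiently distant gaps, since there $tb_G'(t)\to0$. The pieces agree at their endpoints. Replace $b_G(t)$ by $b_G(t_0)$ for $t$ below a sufficiently large $t_0$. Then $U_G(t)=t\exp\{b_G(t)\}$ defines the required $G$. ∎

**Lemma A.4.** *Suppose that a tail root is localized on $\mathcal F_\beta$. If $(F_n)_{n\in N}$ and $(F_n')_{n\in N}$ are admissible for $\mathcal F_\beta$ and have the same profile, then $\|L_n(F_n)-L_n(F_n')\|\to0$ along $N$.*

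*Proof.* It suffices to find, in every subsequence, a further subsequence on which the conclusion holds. Apply Lemma A.3 to two copies of the first sequence. Along the resulting subsequence, apply it to two copies of the second. By (A.4), we may then replace $F_n$ and $F_n'$ by fixed $G,G'\in\mathcal F_\beta$. The profiles are unchanged, because $n/\nu_n\in I_n$.

By (A.7), applied to $G$ and $G'$, both $\nu_n(G)/\nu_n$ and $\nu_n(G')/\nu_n$ have finite limits along this subsequence. Given $\eta>0$, (3) therefore provides an $M$ such that, eventually, $P(R_n\ne R_{n,\lfloor M\nu_n\rfloor})\le\eta$ under both $G$ and $G'$. Lemma A.2 now gives $\limsup\|L_n(G)-L_n(G')\|\le2\eta$. ∎

The last lemma is a gliding hump construction. Let $[F]$ be the set of $G\in\mathcal F_\beta$ such that $U_G(t)=U_F(t)$ for all large $t$.

**Lemma A.5.** *Suppose either that $F\in\mathcal F_\beta$ and $k_n=\nu_n(F)$, or that $F=F_{1,\beta}$, $k_n\to\infty$ and $k_n=o(n)$. Let $\Omega_n$, for $n$ in an infinite set $N$, be sample events with $P_G(\Omega_n)\to1$ for every $G\in[F]$.*

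*For each $i\ge1$, let $L_i>0$, and let $w_{i,n}$ be absolutely continuous functions that vanish outside the window $\{y:|y-\log(n/k_n)|\le L_i\}$ and satisfy $\sup(|w_{i,n}|+|w_{i,n}'|)=O(k_n^{-1/2})$ as $n\to\infty$.*

*Then there are $n_1<n_2<\cdots$ in $N$ such that the $i$th window, at $n=n_i$, lies in $(2\log n_{i-1},2\log n_i]$, where $n_0=1$, and*
$$U_G(t)=U_F(t)\exp\Big\{\gamma\sum_iw_{i,n_i}(\log t)\Big\}$$
*defines a distribution $G$ with $P_G(\Omega_{n_i})\to1$.*

*Proof.* Put $G_0=F$, and suppose that $G_{i-1}\in[F]$ has been formed from the first $i-1$ summands. Let $G_{i,n}$ be obtained by adding $w_{i,n}$. For large $n$, the new window lies in $(2\log n_{i-1},2\log n]$, and on it $|tb_F'(t)|\le1/4$ and $|w_{i,n}'|\le1/4$. Thus $G_{i,n}$ is a distribution in $[F]$.

The two distributions agree outside an interval whose probability is $O(k_n/n)$. At a point $x=U_{G_{i-1}}(t)=U_{G_{i,n}}(u)$ of that interval, $\log(t/u)=O(k_n^{-1/2})$. Their density ratio there is
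$$\frac{t\{1+tb_F'(t)\}}{u\{1+ub_F'(u)+w_{i,n}'(\log u)\}}=1+O(k_n^{-1/2}).$$
In the first case of the lemma this holds because $tb_F'(t)=O(\nu_n^{-1/2})$ on the window. In the second it holds because $tb_F'(t)=-\beta t^{-\beta}$ is Lipschitz in $\log t$.

The chi-squared divergence $\chi_n^2$ of $G_{i,n}$ from $G_{i-1}$ is therefore $O(1/n)$, for fixed $i$. By the Cauchy–Schwarz inequality,
$$P_{G_{i,n}}(\Omega_n^c)\le\{(1+\chi_n^2)^nP_{G_{i-1}}(\Omega_n^c)\}^{1/2}\to0.$$
Choose $n_i$ so large that the left side is at most $1/i$, and put $G_i=G_{i,n_i}$.

The limiting function $U_G$ agrees with $U_{G_i}$ for $t\le n_i^2$. Samples of size $n_i$ from $G$ and $G_i$ can thus be coupled to coincide with probability at least $1-1/n_i$. Hence $P_G(\Omega_{n_i}^c)\le1/i+1/n_i$. ∎

We record the case used most often. Let $\Lambda(y)=\max(1-|y|,0)$. Given any numbers $a_i>0$, take $k_n=\nu_n$, $L_i=i(1+|\log a_i|)$, and
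$$w_{i,n}(y)=b_F(e^y)\big[a_i^{\Lambda\{(y-\log(n/\nu_n))/L_i\}}-1\big].$$
These functions satisfy the conditions of Lemma A.5. On the $i$th window, $tb_G'/b_G$ differs from $tb_F'/b_F$ by at most $1/i$. Therefore
$$G\in\mathcal F_\beta,\qquad b_G(n_i/\nu_{n_i})=a_i\,b_F(n_i/\nu_{n_i}),\qquad P_G(\Omega_{n_i})\to1.\tag{A.13}$$

## 4 Proofs of Theorems

The bootstrap law depends on the data only through $(\hat s,\hat\beta)$. By Lemma A.1(b), there are constants $\eta_n\to0$ such that $\hat s=s$ and $|\hat\beta-\beta|\le\eta_n$ with probability tending to one. The supremum of an error over this deterministic set can be approached along a deterministic sequence. It therefore suffices to consider $F_{s,\theta_n}$ for arbitrary $\theta_n\to\beta$.

When $\log\hat c_n=O_P(1)$, we may also restrict $c_n(\theta_n)$ to a compact subset of $(0,\infty)$, at the cost of an arbitrarily small probability. After passing to subsequences, we may then assume that a profile exists. When $\hat c_n\to1$ in probability, we may assume that the profile is 1.

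### 4.1 Proof of Theorem 2

By this reduction and Lemmas A.1 and A.2, in all three parts and for every $M>0$,
$$\delta_n(\lfloor M\nu_n\rfloor)\le(1+\beta)(2M)^{\beta+1/2}|\hat c_n-1|+o_P(1).\tag{A.14}$$
Note that $\delta_n(k)$ is nondecreasing in $k$ and is at most one.

In (a), $\hat c_n\to1$ in probability by Lemma A.1(d). The first assertion follows from (A.14). The second follows from Lemma A.4, applied to $F_{s,\theta_n}$ and the constant sequence $F$.

In (b), $\hat c_n=O_P(1)$, and $M$ in (A.14) may be arbitrarily small.

For (c), (A.14) gives, for every $\eta>0$,
$$\limsup_nE_F\,\delta_n(\lfloor M\nu_n\rfloor)\le(1+\beta)(2M)^{\beta+1/2}\eta+\limsup_nP_F(|\hat c_n-1|>\eta).$$
Take the supremum over $F$, let $h\to\infty$ using Lemma A.1(c), and then let $\eta\downarrow0$. ∎

### 4.2 Proof of Theorem 3

Let $L(F)$ denote the weak limit of $L_n(F)$, and let $(F_n)_{n\in N}$ be admissible for $\mathcal C$. Apply Lemma A.3 to this sequence and the constant sequence $F$. The resulting $G$ belongs to $\mathcal C$, so $L_n(G)$ converges weakly along the full sequence.

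By (A.4), $\|L_n(G)-L_n(F)\|\to0$ along one subsequence. Hence $L(G)=L(F)$. Along an infinite subset of $N$, (A.4) gives $\|L_n(G)-L_n(F_n)\|\to0$, and so $L_n(F_n)\Rightarrow L(F)$ along that subset. The argument applies to every infinite subset of $N$. Therefore $L_n(F_n)\Rightarrow L(F)$ along $N$.

Taking $F_n$ to be another fixed member of $\mathcal C$ with sign $s$ proves the first assertion. Taking $F_n=F_{s,\theta_n}$ proves the second. ∎

### 4.3 Proof of Theorem 4

Clearly (iii) implies (i).

*Proof that (i) implies (ii).* Let $\hat L_n$ be consistent on $\mathcal F_\beta$. Suppose that $b_{F'}/b_F\to c\in(0,\infty)$, but that $d\{L_n(F),L_n(F')\}>3\eta>0$ for $n$ in an infinite set $N$. Put
$$\Omega_n=\big[d\{\hat L_n,L_n(F)\}\le\eta\big].\tag{A.15}$$
For every $G\in[F]$, (A.4) gives $\|L_n(G)-L_n(F)\|\to0$. Consistency at $G$ then gives $P_G(\Omega_n)\to1$.

Apply (A.13) with $a_i=c$. Along $(n_i)$, the resulting $G$ and the distribution $F'$ both have profile $c$. By Lemma A.4, $\|L_{n_i}(G)-L_{n_i}(F')\|\to0$. For large $i$, it follows that $d\{\hat L_{n_i},L_{n_i}(G)\}>\eta$ on $\Omega_{n_i}$. Since $P_G(\Omega_{n_i})\to1$, this contradicts consistency at $G$.

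*Proof that (ii) implies (iii).* By Lemma A.1(c), it suffices to consider an admissible sequence $F_{s,\theta_n}$ with a profile $c\in(0,\infty)$. Choose $F'\in\mathcal F_\beta$ with $b_{F'}=cb_F$ for large $t$. This is possible because $tb_F'(t)\to0$. The distribution $F'$ also has profile $c$, and
$$d\{L_n(F_{s,\theta_n}),L_n(F)\}\le\|L_n(F_{s,\theta_n})-L_n(F')\|+d\{L_n(F'),L_n(F)\}.$$
The first term tends to zero by Lemma A.4, and the second by (ii). ∎

### 4.4 Proof of Theorem 5

Take $F=F_{1,\beta}$. Then $\nu_n(F)=\bar\nu_n$ and $[F]\subset\mathcal H_\beta$.

*Proof of (a).* Write $k=k_n$. Under $F$, with probability tending to one, the root equals
$$k^{-1/2}\sum_{j=1}^k(E_j-1)+k^{1/2}e^{-\beta S_k}\Big\{k^{-1}\sum_{j=0}^{k-1}e^{-\beta(S_j-S_k)}-1\Big\}.$$
Here $e^{-\beta S_k}=(k/n)^\beta\{1+O_P(k^{-1/2})\}$, and the expression in braces is $-\beta/(1+\beta)+O_P(k^{-1/2})$. The second term is thus $\mu_n+o_P(1)$, where $\mu_n=-k^{1/2}(k/n)^\beta\beta/(1+\beta)$. Hence the root minus $\mu_n$ converges in distribution to $N(0,1)$.

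Put $\lambda=E\Lambda(E_1-2)>0$, and let $3\eta$ be the Kolmogorov distance between $N(0,1)$ and $N(\lambda,1)$. Suppose that $\hat L_n$ is consistent on $\mathcal H_\beta$. As in Section 4.3, the events (A.15) satisfy the hypothesis of Lemma A.5. Apply that lemma with $L_i=3$ and
$$w_{i,n}(y)=k^{-1/2}\Lambda\{y-\log(n/k)-2\}.$$
Since $k^{-1/2}=o\{(k/n)^\beta\}$, the perturbations and their derivatives are $o(t^{-\beta})$ on their windows. Thus $G\in\mathcal H_\beta$.

At $n=n_i$, with probability tending to one, no window other than the $i$th meets $[S_k,S_0]$. Using the same $S_j$, the root under $G$ then exceeds the root under $F$ by
$$k^{-1}\sum_{j=0}^{k-1}\Lambda(S_j-S_k+\epsilon_k-2)-\Lambda(\epsilon_k-2)=\lambda+o_P(1).$$
Therefore $d\{L_{n_i}(G),L_{n_i}(F)\}\to3\eta$. As $P_G(\Omega_{n_i})\to1$, the estimator is not consistent at $G$.

*Proof of (b).* Let $3\eta$ be the Kolmogorov distance between $N(-\beta/(1+\beta),1)$ and $N(-2\beta/(1+\beta),1)$. Suppose that an estimator as in (b) exists. Apply (A.13) to the events (A.15), with $a_i=2$. Since $1\le b_G/b_F\le2$, (A.7) shows that $k_n/\nu_n(G)$ is bounded away from zero and infinity.

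Along $(n_i)$, Theorem 1 applies with $c=1$ under $F$ and with $c=2$ under $G$. It may be used along a subsequence because $k$ can be redefined off that subsequence. Again $d\{L_{n_i}(G),L_{n_i}(F)\}\to3\eta$, which contradicts consistency at $G$.

*Proof of (c).* Apply (A.13) with $\Omega_n=\{\hat k\ge\bar\nu_n/2\}$ and $a_i=i$. Along $(n_i)$ we have $\bar\nu_n^{1/2}b_G(n/\bar\nu_n)\to\infty$. By (A.7), $\bar\nu_n/\nu_n(G)\to\infty$ along $(n_i)$. The assertion follows because $P_G(\Omega_{n_i})\to1$. ∎

### 4.5 Proof of Proposition 1

*Proof of (a).* Let $\Gamma_n$ be the distribution function of $R_n$. On an event whose probability tends to one, $(Y_0,\dots,Y_{m_n})$ has an absolutely continuous law, by (A.3) and (B.2). For fixed $k$ and $r$, the equation $\log\{\hat x(k)/x_{p_n}\}=r\hat\sigma(k)$ has the form
$$Y_k+a\sum_{j=0}^{k-1}(Y_j-Y_k)=0$$
for a constant $a$. This defines a hyperplane. Since $\hat k$ takes finitely many values, $\sup_rP(R_n=r)\to0$. It follows that $\Gamma_n(R_n)$ is asymptotically uniform on $(0,1)$.

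Theorem 2(a) gives $\|L_n^*-L_n(F)\|=o_P(1)$, and hence $\Gamma_n(q_u^*)\to u$ in probability for $0<u<1$. By monotonicity of $\Gamma_n$, both $P(R_n<q_u^*)$ and $P(R_n\le q_u^*)$ tend to $u$. Finally, $x_{p_n}\in I(\alpha)$ is equivalent to $q^*_{\alpha/2}\le R_n\le q^*_{1-\alpha/2}$ whenever $\hat\sigma>0$.

*Proof of (b).* The rule $J$ is invariant and uses $4\ell_n+1$ upper order statistics, so $R_n$ is a tail root. We show that it converges in distribution for every $F\in\mathcal G_\beta$.

The event $\{J=j\}$ and the variable $S_j$ depend only on $E_{j+1},\dots,E_n$. Given $(J,S_J)$, the variables $E_1,\dots,E_J$ are therefore independent standard exponentials. By (2), with probability tending to one,
$$\hat\gamma_J/\gamma-1=J^{-1}\sum_{j=1}^J(E_j-1)+b(e^{S_J})\Big\{J^{-1}\sum_{j=0}^{J-1}\frac{b(e^{S_j})}{b(e^{S_J})}-1\Big\}.$$
By (A.5) and the law of large numbers, the expression in braces tends to $-\beta/(1+\beta)$ in probability. Also $J^{1/2}b(e^{S_J})=s(J/\nu_n)^{\beta+1/2}+o_P(1)$. The central limit theorem, applied conditionally on $J$, and Lemma A.1(a) give
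$$J^{1/2}(\hat\gamma_J/\gamma-1)\Rightarrow Z-\frac{s\beta}{1+\beta}\tau^{\beta+1/2},\tag{A.16}$$
where $Z$ is standard normal and independent of $\tau$.

By (A.3),
$$\gamma^{-1}\log(\hat x/x_{p_n})=\epsilon_J+b(e^{S_J})-b(1/p_n)+(\hat\gamma_J/\gamma-1)\log\{J/(np_n)\}.$$
The first three terms are $O_P(\nu_n^{-1/2})$, while $\log\{J/(np_n)\}\to\infty$ in probability. Thus $R_n$ also has the limit (A.16). That law has a continuous and strictly increasing distribution function.

By Theorem 3, each $q_u^*$ converges in probability to the $u$-quantile of this law. This proves the coverage statement. The logarithmic length of the interval is $(q^*_{1-\alpha/2}-q^*_{\alpha/2})\hat\sigma(J)$, which has the stated order by Lemma A.1(a). ∎
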